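# The Many-Cities Meteorologists Problem and Its Application to Structure Learning in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper has three parts. First, we study KWIK learning of $n$ conditionally independent binary outcomes, each predicted by an unknown one of $k$ shared table models. Any learner that guarantees every outcome to accuracy $\epsilon/\sqrt n$ needs $\Omega(kn/\epsilon^2)$ samples in the worst case. We show that joint accuracy can be cheaper. For tables of fixed size, a polynomial-time algorithm achieves total variation error $\epsilon$ with $\tilde O(n^{2/3}(k+n^2)/\epsilon^2)$ samples, even when the inputs depend on the target and on all past observations. We also give a lower bound of $\Omega(k\sqrt n/\epsilon^2)$. The gap between the two exponents remains open.

Second, we apply the algorithm to discounted factored-state problems with $n$ binary factors, known rewards, unknown structure, and a known constant bound $D\ge2$ on the in-degree. The dependence of the sample complexity of exploration on $n$ falls from $n^{D+3}$ to $n^{D+2/3}$. This needs a planner, but no resets or mixing assumptions.

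Third, we show that the bound $D$ cannot simply be dropped. No algorithm that is not told $D$ has polynomial sample complexity of exploration for every fixed in-degree.

## 1. Introduction

Suppose you dispatch flights for an airline that serves $n$ cities, and you employ $k$ meteorologists. Each city has one meteorologist who can learn its weather, but you do not know which one. Every morning you must either issue an accurate forecast for the whole network or admit that you cannot. When you admit it, you get to see the weather in every city. How many such mornings do you need?

For one city, this is an instance of the Adaptive $k$-Meteorologists Problem of Diuk, Li and Leffler (2009). They solve it with $\tilde O(k/\epsilon^2)$ samples in the KWIK ("knows what it knows") framework (Li et al., 2011). Their main application, however, has many cities. In a Markov decision process (MDP) described by a dynamic Bayes network (DBN), the cities are the $n$ factors and the meteorologists are the $k=\binom nD$ possible parent sets. Their algorithm, Met-$R_{\max}$, treats each factor separately, and its sample complexity grows as $n^{D+3}$. It improved on the pairwise method of Strehl et al. (2007).

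Later work has not, to our knowledge, gone below $n^{D+1}$ in this model. Rosenberg and Mansour (2021) bound the regret in communicating MDPs, again one factor at a time. General likelihood methods for episodic problems pay an eluder dimension times the logarithm of the number of models (Wang et al., 2024). For DBNs of unknown structure, that product is at least of order $kn$. There is a reason for this barrier. An error of $\epsilon$ shared evenly among $n$ independent factors allows about $\epsilon/\sqrt n$ for each, and reaching that accuracy costs $\Omega(kn/\epsilon^2)$ samples even for one factor.

Our first and main contribution is an algorithm that passes the barrier. It trains one forecaster and then *audits* it, testing its total error over all cities at once. From independent samples, a product distribution can be tested with about $\sqrt n/\epsilon^2$ observations (Canonne et al., 2017; Daskalakis & Pan, 2017). In the KWIK model those tests do not apply as they stand. An input may never recur, and the environment can choose inputs so that errors in some cities cancel the evidence of errors in others. We bound this cancellation and obtain a cost of $n^{2/3}$ per meteorologist.

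Our second contribution is Audit-$R_{\max}$, an exploration algorithm whose sample complexity grows as $n^{D+2/3}$ for each fixed $D\ge2$.

Our third concerns a question left open by Diuk et al.: can the assumption that $D$ is known be weakened? Positive answers exist under ergodicity (Chakraborty & Stone, 2011) and under diameter and detectability conditions (Guo & Brunskill, 2017). We show that some substitute assumption is necessary.

## 2. KWIK Learning Many Probabilistic Concepts

### 2.1. The KWIK Model

The environment first fixes a target, which assigns to each input $x\in X$ a distribution $P(x)$ on $\{0,1\}^n$. Each timestep then goes as follows.

- The environment picks an input $x$. Its choice may depend on the target and on all earlier inputs, answers and observations.
- The learner answers with a distribution or with $\perp$.
- After answering $\perp$, the learner observes a fresh sample $y\sim P(x)$.

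A learner has *sample complexity* $\zeta(\epsilon,\delta)$ if the following holds for every environment with probability at least $1-\delta$. Every distribution it gives is within total variation distance $\epsilon$ of $P(x)$, and it answers $\perp$ at most $\zeta(\epsilon,\delta)$ times.

### 2.2. The Many-Cities Problem

Meteorologist $c\in\{1,\dots,k\}$ sorts the inputs into $r$ types by a known rule. We write $\phi_c(x)\in\mathbb R^r$ for the indicator vector of the type of $x$.

Each city $j$ has an unknown meteorologist $c(j)$. Its chance of rain, $p_j(x)\in[0,1]$, is an unknown function of $\phi_{c(j)}(x)$. The distribution $P(x)$ is the product of these $n$ Bernoulli distributions. Thus there are fixed vectors $\theta_j\in[0,1]^r$ with
$$\sqrt{p_j(x)}=\langle\theta_j,\phi_{c(j)}(x)\rangle .$$
Let $J_c=\{j:c(j)=c\}$. The probabilities need not be bounded away from 0 or 1.

### 2.3. Solution

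Algorithm 1 maintains a forecast $q(x)\in(0,1)^n$ and a certificate $u(x)$ for the error vector
$$d(x)=\big(\sqrt{p_j(x)}-\sqrt{q_j(x)}\big)_{j\le n}.$$
It has three ingredients.

**Forecasts.** For each city, $q_j(x)$ is the Bayesian predictive probability given that city's past observations. The prior is uniform over meteorologists and uniform over tables in $[0,1]^r$.

**Residuals.** We regress each $\phi_c$ on the square roots of the $n$ forecasts and call the residual $\xi_c$. For every city in $J_c$, the error $d_j$ is close to $\langle\theta_j,\xi_c\rangle$. So one vector of dimension $r$ governs the errors of all these cities.

**Audits.** At each input, at most $K=n^{1/3}$ meteorologists with the least familiar residuals are *active*. We bound the error of the others city by city, at a price of $n/K$. For each active meteorologist we run a test, which the environment can distort by about $\sqrt{nK}$. Our choice of $K$ balances these two prices.

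Several of the tools are borrowed. Estimating the loss of an estimator is a known route to confidence sets (Robins & van der Vaart, 2006), as is starting from an online forecaster (Abbasi-Yadkori et al., 2012). The ridge-regression identity in Lemma 2 is standard (Azoury & Warmuth, 2001). Our statistic is a weighted version of those in the testing papers cited above. The main new step is Lemma 3, which uses the residuals to keep the test valid under adaptive inputs.

The algorithm is given a bound $T$ on the number of observations. For large enough absolute constants $C_0$ and $C_1$, put
$$K=n^{1/3},\qquad L=C_0\ln\frac{2nkrT}{\delta},\qquad \beta=5rL,\qquad B=C_1\beta^{12}K^2 .$$

**Algorithm 1** The Audited Forecaster.

*Initialization.* Set $\Sigma=I_n$. For each $c$, set $\Phi_c=0\in\mathbb R^{r\times n}$, $\Xi_c=I_r$, $\Gamma_c=I_r/(nr)$ and $b_c=1$, and open an empty audit.

*Query at $x$* (this changes no stored quantity).

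1. Compute $q(x)$, $F=(\sqrt{q_j(x)})_{j\le n}$ and $\lambda=F^\top\Sigma^{-1}F$.
2. For each $c$, let $\xi_c=\phi_c(x)-\Phi_c\Sigma^{-1}F$ and $a_c=\xi_c^\top\Xi_c^{-1}\xi_c$.
3. Let $\alpha=\beta n\lambda+\sum_ca_c$. Call $c$ *active* if $a_c\ge\alpha/K$.
4. Return $q(x)$ and
$$u(x)=\min\Big\{1,\ 4\beta K^2\alpha+2\sum_{c\text{ active}}b_c^2\,\xi_c^\top\Gamma_c^{-1}\xi_c\Big\}.$$

*Update with $(x,y)$*, using the quantities of Lines 1–3.

5. If $4\beta K^2\alpha\le1$, do Lines 6–8 for each active $c$.
6. Let $\chi=\min\{1,1/\|\Gamma_c^{-1/2}\xi_c\|\}$, $\psi=\chi\Gamma_c^{-1/2}\xi_c$ and $w=\|\psi\|^2$. Let $\nu$ be the smallest number $2^i$, $i\in\mathbb Z$, with $\nu^2\ge w/K$.
7. For each $j$, let
$$\sigma_j=\sqrt{q_j}+\nu,\qquad z_j=\frac{y_j-q_j}{\sigma_j},\qquad \Psi_j=\Big(\frac{\sqrt w\,\nu}{\sigma_j},\ \psi\Big)\in\mathbb R^{1+r}.$$
Add this round to the open audit of $c$.
8. If the rounds $t$ of that audit have $\sum_tw_t\ge1$, close it and compute
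$$S=\sum_j\Big(\Big\|\sum_t\Psi_{tj}z_{tj}\Big\|^2-\sum_t\|\Psi_{tj}z_{tj}\|^2\Big),\qquad U=2\max\{S,0\}+2B.$$
Add $2\sqrt U$ to $b_c$, add $\sum_t\chi_t^2\xi_{tc}\xi_{tc}^\top$ to $\Gamma_c$, and open a new audit.
9. In every case, add $FF^\top$ to $\Sigma$. For every $c$, add $\phi_c(x)F^\top$ to $\Phi_c$ and $\xi_c\xi_c^\top/(1+\lambda)$ to $\Xi_c$. Update the posteriors.

The KWIK learner runs two copies of Algorithm 1, each with confidence parameter $\delta/2$. One receives $y$ and the other receives $\mathbf 1-y$. By symmetry, their forecasts are $q$ and $\mathbf 1-q$. If the two certificates sum to at most $\epsilon^2$, the learner answers with the product distribution having marginals $q(x)$. Otherwise it answers $\perp$ and updates both copies.

### 2.4. Analysis

**Theorem 1** *Let $0<\epsilon,\delta<1$. For a suitable $T$, the learner above solves the Many-Cities Problem with sample complexity*
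$$\zeta(\epsilon,\delta)=O\left(\frac{n^{2/3}(k+n^2)}{\epsilon^2}\Big(r\ln\frac{2nkr}{\epsilon\delta}\Big)^{15}\right).$$
*It uses $O(knr+kr^3+n^2)$ arithmetic operations per timestep.*

We have not tried to optimize the exponent 15. The proof uses five lemmas. Throughout, $t\le T$ indexes the updates, which we call rounds. A subscript $t$ denotes a quantity computed at $x_t$ in round $t$, before the stored quantities change. The sign $\lesssim$ hides absolute constants.

We use two standard martingale bounds. Each holds at all times simultaneously, with probability at least $1-e^{-\beta}$.

- **(F1)** Let $Y_i$ be martingale differences, and suppose that $\mathcal V=\sum_i(Y_i^2+\mathbb E[Y_i^2\mid\text{past}])$ never exceeds $e^L$. Then $(\sum_iY_i)^2\le3\beta(\mathcal V+e^{-L})$.
- **(F2)** If $Y_i\in[0,b]$ are adapted, then $\sum_iY_i\le2\sum_i\mathbb E[Y_i\mid\text{past}]+b\beta$.

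For (F1), $\exp(s\sum_iY_i-s^2\mathcal V/2)$ is a supermartingale for every real $s$ (Bercu & Touati, 2008). Average it over $s\sim N(0,e^L)$ and apply Ville's inequality. (F2) follows from $e^v\le1+2v$ on $[0,1]$ and Ville's inequality. In our uses of (F1), $\mathcal V$ is at most a fixed polynomial in $n$, $r$ and $T$, so $\mathcal V\le e^L$.

**Lemma 1** *With probability at least $1-\delta/2$, every city has $\sum_{t\le T}d_{tj}^2\le3rL$.*

**Proof:** Fix a city. On every sequence of observations, the Bayesian mixture has at least $k^{-1}(T+1)^{-r}\ge e^{-rL}$ times the true likelihood. Let $H_t^2\ge d_{tj}^2$ be the squared Hellinger distance between forecast and truth, where $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The square root of the likelihood ratio of the mixture to the truth, multiplied by $\exp(\sum_tH_t^2/2)$, is a supermartingale. With probability at least $1-e^{-L}$ it stays below $e^L$, and then $\sum_tH_t^2\le rL+2L$. Take a union bound over cities. □

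From now on we work on this event. Write $e_j(x)=\langle\theta_j,\xi_{c(j)}(x)\rangle$.

**Lemma 2** *At all times, $\Xi_c\preceq(1+T)I$ for every $c$. For all $x$ and $j$,*
$$(d_j-e_j)^2\le\alpha/n\qquad\text{and}\qquad e_j^2\le\beta a_{c(j)}.$$
*Moreover, $\sum_{t\le T}\min\{1,\alpha_t\}\lesssim\beta^2(k+n^2)$.*

**Proof:** Fix $c$ and $\theta\in\mathbb R^r$. Let $v_t$ minimize
$$Q_t(v)=\|v\|^2+\sum_{s<t}\big(\langle\theta,\phi_c(x_s)\rangle-\langle v,F_s\rangle\big)^2 .$$
Before round $t$ we have $\langle\theta,\xi_c(x)\rangle=\langle\theta,\phi_c(x)\rangle-\langle v_t,F(x)\rangle$. Also $Q_t(v)=Q_t(v_t)+\|v-v_t\|_{\Sigma_t}^2$. Adding one more square and minimizing gives
$$\min Q_{t+1}-\min Q_t=\langle\theta,\xi_{tc}\rangle^2/(1+\lambda_t).$$
Hence $\theta^\top\Xi_{tc}\theta=\|\theta\|^2+\min Q_t$. Taking $v=0$ proves the first claim.

Now take $\theta=\theta_j$ and $c=c(j)$, and let $\mathbf 1_j$ be the $j$-th unit vector. Lemma 1 gives $Q_t(\mathbf 1_j)\le1+3rL$. Therefore $\theta_j^\top\Xi_{tc}\theta_j\le\beta$ and $\|\mathbf 1_j-v_t\|^2_{\Sigma_t}\le\beta$. Since $d_j-e_j=\langle v_t-\mathbf 1_j,F\rangle$, the Cauchy–Schwarz inequality gives $e_j^2\le\beta a_c$ and $(d_j-e_j)^2\le\beta\lambda\le\alpha/n$.

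Finally,
$$\min\{1,\alpha_t\}\le\beta n\min\{1,\lambda_t\}+2\sum_c\min\Big\{1,\frac{a_{tc}}{1+\lambda_t}\Big\}.$$
Round $t$ multiplies $\det\Sigma$ by $1+\lambda_t$ and $\det\Xi_c$ by $1+a_{tc}/(1+\lambda_t)$. These determinants never exceed $(1+T)^n$ and $(1+T)^r$. The last claim follows from $\min\{1,v\}\le2\ln(1+v)$. □

We now record some facts about the rounds of an audit of $c$. Such rounds have $\lambda_t\le\alpha_t\le1$, so $\Gamma_c\preceq2\Xi_c$ at all times. Hence $w_t\ge a_{tc}/2\ge\alpha_t/(2K)$. Lemma 2 and Line 5 give $d_{tj}^2\le4\beta\alpha_t\le K^{-2}$. With sums over the audit, we therefore have
$$\sum_tw_t\le2,\qquad\sum_t\alpha_t\le4K,\qquad\frac{\alpha_t}n\le\frac{2w_t}{K^2},\qquad\frac{w_t}K\le\nu_t^2\le\frac{4w_t}K,\qquad|d_{tj}|\le\frac1K.\tag{1}$$
In particular, $w_t/\sigma_{tj}^2\le K$. Every forecast is at least $1/(T+2)$, so $\lambda_t\ge(T+2)^{-2}$. It follows that $\sqrt{\alpha_t/n}$ and $\nu_t$ are both at least $1/(T+2)$.

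Split $z_{tj}$ into signal and noise:
$$\mu_{tj}=\frac{p_{tj}-q_{tj}}{\sigma_{tj}},\qquad\eta_{tj}=\frac{y_{tj}-p_{tj}}{\sigma_{tj}}.$$
Because $p-q=2d\sqrt q+d^2$,
$$|\mu_{tj}|\le2|d_{tj}|+d_{tj}^2/\nu_t.\tag{2}$$
The signal of the audit is $M_j=\sum_t\Psi_{tj}\mu_{tj}$, and we put $\|M\|^2=\sum_j\|M_j\|^2$. The next lemma says that $S$ measures this signal, however the inputs are chosen.

**Lemma 3** *Except on a further event of probability $\delta/2$, every closed audit satisfies*
$$\big|S-\|M\|^2\big|\le\tfrac12\|M\|^2+B.$$

**Proof:** Fix a meteorologist and the serial number of one of its audits. Sums over $t$ run over that audit. Whether round $t$ belongs to it, and all the weights of that round, are determined before $y_t$ is drawn. We reveal $y_t$ one city at a time, so that the $\eta_{tj}$ are martingale differences. They satisfy
$$\eta_{tj}^2+\mathbb E[\eta_{tj}^2\mid\text{past}]\le(y_{tj}+p_{tj})/\sigma_{tj}^2 .$$
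We count the uses of (F1) and (F2) at the end.

*Step 1: variances.* Define
$$\Lambda=1+\frac{\|M\|}K,\qquad V_j=1+\sum_t\frac{w_tp_{tj}}{\sigma_{tj}^2},\qquad\hat V_j=\sum_t\frac{w_ty_{tj}}{\sigma_{tj}^2}.$$
The first coordinate of $M_j$ is $\sum_t\sqrt{w_t}\,\nu_t(p_{tj}-q_{tj})/\sigma_{tj}^2$. By (1), $w_t\le\sqrt{Kw_t}\,\nu_t\le2w_t$. Since $q_{tj}\le\sigma_{tj}^2$, we get $V_j\le5+\sqrt K\|M_j\|$. Also $V_j\lesssim\beta K$, by $p\le2q+2d^2$ and Lemma 1. Using $n=K^3$, and (F2) with $b=K$, we obtain
$$\sum_jV_j^2\lesssim n\Lambda^2,\qquad\sum_j(V_j+\hat V_j)\lesssim\beta n\Lambda,\qquad\max_j(V_j+\hat V_j)\lesssim\beta K.\tag{3}$$

The statistic $S$ is a sum over the $r+1$ coordinates of $\Psi$. In Steps 2–4 we fix one coordinate and let $\Psi_{tj}$ and $M_j$ denote its scalar values, so that $\Psi_{tj}^2\le w_t$. The number $\Lambda$ keeps its meaning. Let $N_j=\sum_t\Psi_{tj}\eta_{tj}$. This coordinate contributes to $S-\|M\|^2$ the amount
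$$\Big(\sum_jN_j^2-\sum_{t,j}\Psi_{tj}^2\eta_{tj}^2\Big)+\sum_{t,j}\Psi_{tj}^2(\eta_{tj}^2-z_{tj}^2)+2\sum_jN_jM_j.\tag{4}$$

*Step 2: the first two terms.* By (F1), every partial sum of $N_j$ has square at most $3\beta(V_j+\hat V_j)\lesssim\beta^2K$. In particular,
$$\sum_jN_j^2\lesssim\beta^2n\Lambda.\tag{5}$$
The first term of (4) equals $2\sum_{t,j}N_{<t,j}\Psi_{tj}\eta_{tj}$, where $N_{<t,j}$ is the partial sum before round $t$. This martingale has $\mathcal V\lesssim\beta^2K\cdot\beta n\Lambda$. By (F1), its absolute value is $\lesssim\beta^2K^2\sqrt\Lambda$.

For the second term, $|p-q|\le2|d|\le2/K$. Hence
$$|(y-p)^2-(y-q)^2|\le\frac4K(y+p+q).$$
By (3), the second term has absolute value $\lesssim\beta K^2\Lambda$.

*Step 3: reduction to patterns.* The third term is not a martingale, because the environment can choose later signals after seeing earlier noise. We show that within each group $J_{c'}$ it has few choices.

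Let $g_{tj}=\sqrt{p_{tj}}$. We can write $\Psi_{tj}\mu_{tj}=\omega_t\,G(g_{tj},\sqrt{q_{tj}},\nu_t)$, where $\omega_t$ does not depend on $j$ and $|\omega_t|\le\sqrt{w_t}$. Depending on the coordinate,
$$G(g,s,\nu)=\frac{\nu(g^2-s^2)}{(s+\nu)^2}\qquad\text{or}\qquad G(g,s,\nu)=\frac{g^2-s^2}{s+\nu}.$$
In both cases, $|\partial G/\partial s|\lesssim1+g^2/(s+\nu)^2$ for $s\ge0$.

For each $c'$ we have $a_{tc'}\le1$, so $\|\xi_{tc'}\|^2\le1+T$. Round each entry of $\xi_{tc'}$ toward zero to a multiple of $1/(r(T+2))$, and call the result $\tilde\xi_{tc'}$. The *pattern* of $c'$ in round $t$ is the triple $(\phi_{c'}(x_t),\tilde\xi_{tc'},\nu_t)$. It lies in a fixed set of at most $e^{rL}$ elements. For $j\in J_{c'}$, define
$$s_{tj}=\max\{0,\ g_{tj}-\langle\theta_j,\tilde\xi_{tc'}\rangle\},\qquad h_{tj}=G(g_{tj},s_{tj},\nu_t).$$
These numbers depend only on the pattern and on the fixed target.

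Rounding changes $e_{tj}$ by at most $\sqrt{\alpha_t/n}$. So Lemma 2 and (1) give
$$|s_{tj}-\sqrt{q_{tj}}|\le2\sqrt{\alpha_t/n}\le3\sqrt{w_t}/K\le3\nu_t.$$
Every $s$ between these two points therefore has $s+\nu_t\ge\sigma_{tj}/4$. Thus
$$|\Psi_{tj}\mu_{tj}-\omega_th_{tj}|\lesssim\frac{w_t}K\Big(1+\frac{p_{tj}}{\sigma_{tj}^2}\Big).$$
By (3), (5) and Cauchy–Schwarz,
$$\Big|\sum_jN_jM_j-\sum_t\omega_t\sum_jh_{tj}N_j\Big|\lesssim\frac1K\sum_j|N_j|V_j\lesssim\beta K^2\Lambda^{3/2}.\tag{6}$$

*Step 4: summing over patterns.* Fix $c'$ with $J_{c'}\ne\emptyset$, and fix one possible pattern. This fixes $\nu$, and it fixes $g_j$, $s_j$ and $h_j$ for $j\in J_{c'}$. Put
$$\rho=\max_{j\in J_{c'}}|g_j-s_j|,\qquad f_j=\frac{(g_j-s_j)^2}{s_j+\nu}\le\frac{\rho^2}\nu.$$
As in (2), $|h_j|\le2\rho+f_j$. All these numbers are deterministic. We may therefore apply (F1) to $\sum_jh_jN_j$, and (F2) to $\sum_jf_j^2\hat V_j$ with $b=K\rho^4/\nu^2$. With sums over $J_{c'}$, this gives
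$$\Big(\sum_jh_jN_j\Big)^2\lesssim\beta\Big(\rho^2\sum_j(V_j+\hat V_j)+\sum_jf_j^2V_j+\frac{\beta K\rho^4}{\nu^2}+e^{-L}\Big).$$

After a union bound, this holds for all $c'$ and all patterns, and so for those that occur. Let $\rho_{tc'}$ be the value of $\rho$ for the pattern of round $t$. For that pattern, $|g_j-s_j|\le\max\{g_j,s_j\}$ and $s_j+\nu\ge\sigma_{tj}/4$. Hence $f_j^2\lesssim\rho_{tc'}^2(1+p_{tj}/\sigma_{tj}^2)$. Put $W_{tj}=V_j+\hat V_j+V_jp_{tj}/\sigma_{tj}^2$. Then
$$\Big|\omega_t\sum_{j\in J_{c'}}h_{tj}N_j\Big|\lesssim\rho_{tc'}\Big(\beta w_t\sum_{j\in J_{c'}}W_{tj}\Big)^{1/2}+\beta K\rho_{tc'}^2+\sqrt{\beta e^{-L}}.\tag{7}$$

We have $|g_{tj}-s_{tj}|\le|\langle\theta_j,\tilde\xi_{tc'}\rangle|$, so Lemma 2 gives $\rho_{tc'}^2\le2\beta a_{tc'}+2\alpha_t/n$. At most $n$ groups are nonempty. By (1) and (3),
$$\sum_{t,c'}\rho_{tc'}^2\le4\beta\sum_t\alpha_t\lesssim\beta K,\qquad\sum_{t,j}w_tW_{tj}\lesssim\beta n\Lambda^2.$$
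Sum (7) over $t$ and $c'$, and use Cauchy–Schwarz on its first term. The total is
$$\lesssim\beta^{3/2}\sqrt{nK}\,\Lambda+\beta^2K^2+nT\sqrt{\beta e^{-L}}\ \lesssim\ \beta^2K^2\Lambda.$$

*Conclusion.* Combine this with Step 2 and (6), and sum over the $r+1\le\beta$ coordinates:
$$\big|S-\|M\|^2\big|\lesssim\beta^3K^2\Lambda^{3/2}.$$
By Young's inequality, the left side is at most $K^2\Lambda^2/4+O(\beta^{12}K^2)$. This is at most $\|M\|^2/2+B$ when $C_1$ is large enough.

Over all audits, coordinates, cities, groups and patterns, we used (F1) and (F2) at most $e^{3rL}$ times. The total failure probability is at most $e^{-2rL}\le\delta/2$. □

By Lemma 3, every closed audit has
$$\|M\|^2\le U\le3\|M\|^2+4B.\tag{8}$$
We now assume this as well. The lower inequality makes the certificates correct, and the upper one makes them small.

**Lemma 4** *At all times, $\min\{1,\|d(x)\|^2\}\le u(x)$ for every $x\in X$.*

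**Proof:** We first show by induction that
$$\sum_{j\in J_c}\theta_j^\top\Gamma_c\theta_j\le b_c^2.\tag{9}$$
This holds initially. Consider a round of an audit of $c$ and a city $j\in J_c$, and drop subscripts. Lemma 2 and (1) give $|d-e|\le\tau$, where $\tau=\sqrt2\,\nu$. We claim that
$$e^2\le3e\mu+200\nu^2.\tag{10}$$

Suppose first that $|d|\ge2\tau$. Then $e$ has the sign of $d$, and $|d|\ge\frac23|e|$. Also
$$\frac\mu d=\frac{\sqrt p+\sqrt q}{\sqrt q+\nu}\ge\frac{\max\{\sqrt q,|d|\}}{\sqrt q+\nu}\ge\frac12.$$
So $e\mu\ge e^2/3$. If instead $|d|<2\tau$, then $|e|\le3\tau$, and (2) gives $|\mu|\le10\tau$. Thus $e^2-3e\mu\le99\tau^2$. This proves (10).

Closing the audit raises the left side of (9) by $\sum_{j\in J_c}\sum_t\chi_t^2e_{tj}^2$. Here $0<\chi_t\le1$ and $\chi_te_{tj}=\langle\Gamma_c^{1/2}\theta_j,\psi_t\rangle$. By (10), (1) and (8), the increase is at most
$$3\sum_{j\in J_c}\Big\langle\Gamma_c^{1/2}\theta_j,\sum_t\psi_t\mu_{tj}\Big\rangle+1600K^2\le3b_c\sqrt U+U.$$
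The new total is therefore at most $(b_c+2\sqrt U)^2$, which proves (9).

Now fix $x$. Lemma 2 gives $\|d\|^2\le2\alpha+2\sum_je_j^2$. The cities of inactive meteorologists contribute at most $n\beta\alpha/K=\beta K^2\alpha$ to $\sum_je_j^2$. By (9), the cities of an active $c$ contribute at most $b_c^2\,\xi_c^\top\Gamma_c^{-1}\xi_c$. The claim follows from Line 4. □

**Lemma 5** $\sum_{t\le T}u_t(x_t)\le Z$, *where* $Z=O(\beta^{15}K^2(k+n^2))$.

**Proof:** Closing an audit multiplies $\det\Gamma_c$ by $\det(I+\sum_t\psi_t\psi_t^\top)\ge2$. Since $I/(nr)\preceq\Gamma_c\preceq2(1+T)I$, each meteorologist closes at most $\beta$ audits.

For one audit, put $E_j=\sum_td_{tj}^2\le\beta$. Using $\|\Psi_{tj}\|^2\le2w_t$ with (1) and (2), we get
$$\|M_j\|\le4\sqrt{E_j}+\sqrt{2K}\,E_j,\qquad\text{so}\qquad\|M_j\|^2\lesssim\beta KE_j.$$
Each round belongs to at most $K$ audits. By Lemma 1, the sum of $\|M\|^2$ over all audits is thus $\lesssim\beta^2K^2n$.

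Let $\bar b_c$ be the final value of $b_c$. By Cauchy–Schwarz and (8),
$$\sum_c\bar b_c^{\,2}\lesssim k+\beta\sum_{\text{closed audits}}U\lesssim\beta^2kB+\beta^3K^2n.$$

Write $w_{tc}$ for the weight of round $t$ in an audit of $c$, and let it be zero if there is none. Then $\sum_tw_{tc}\le2(\beta+1)$. Because $b_c\ge1$, Line 4 gives
$$u_t(x_t)\le4\beta K^2\min\{1,\alpha_t\}+2\sum_c\bar b_c^{\,2}w_{tc}.$$
Sum over $t$ and use the last claim of Lemma 2. □

**Proof of Theorem 1:** The quantity $Z$ is polylogarithmic in $T$. So we can choose $T>2Z/\epsilon^2$ of the order stated in the theorem. With probability at least $1-\delta$, Lemmas 4 and 5 hold for both copies of Algorithm 1.

Each $\perp$ adds more than $\epsilon^2$ to a sum of certificates that is at most $2Z$. Hence there are fewer than $T$ of them.

When the learner does not answer $\perp$, Lemma 4 shows that the squared Hellinger distances of the $n$ marginals sum to at most $\epsilon^2$. Squared Hellinger distance is subadditive over products and bounds the squared total variation distance. So the answer is $\epsilon$-accurate.

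The running time follows by keeping counts, posterior weights, running audit sums and rank-one updates of $\Sigma^{-1}$. □

For lower bounds, call the meteorologists *separated* if there are inputs $x^1,\dots,x^k$ with $\phi_c(x^c)\ne\phi_c(x^{c'})$ whenever $c'\ne c$. Such instances exist for every $k$ with $r=2$.

**Theorem 2** *Suppose the meteorologists are separated, $\epsilon\le1/20$ and $\delta\le1/10$.*

*(a) Every learner has $\zeta(\epsilon,\delta)=\Omega(k\sqrt n/\epsilon^2)$.*

*(b) Every learner that must give each $p_j(x)$ to within $\epsilon/\sqrt n$ has sample complexity $\Omega(kn/\epsilon^2)$.*

**Proof:** We use the usual random-sign construction for testing (see Canonne et al., 2017). Let $m$ be the largest odd number at most $n$. Put $\Delta=13\epsilon/\sqrt m$ and $T_0=\lfloor1/(2\Delta^2\sqrt m)\rfloor\ge1$. The environment presents $x^1,\dots,x^k$ in turn, each for a block of $T_0$ timesteps.

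Under the null target, every probability is $1/2$. For each $c$ and $v\in\{\pm1\}^m$, an alternative target changes $p_j$ to $(1+\Delta v_j)/2$ for $j\le m$, but only on the type $\phi_c(x^c)$.

The derivative in $p$ of $\Pr[\mathrm{Bin}(m,p)>m/2]$ is
$$m\binom{m-1}{(m-1)/2}\big(p(1-p)\big)^{(m-1)/2}.$$
This is at least $\sqrt{m/8}$ for $1/2\le p\le(1+\Delta)/2$. So at $x^c$ the alternative is at distance at least $\Delta\sqrt m/6>2\epsilon$ from uniform.

Now draw $v$ uniformly. The $\chi^2$ divergence of $T_0$ samples at $x^c$ from $T_0$ uniform samples is
$$\mathbb E_{v,v'}\prod_{j\le m}(1+\Delta^2v_jv_j')^{T_0}-1\le e^{mT_0^2\Delta^4/2}-1\le e^{1/8}-1.$$
The corresponding total variation distance is below $0.2$.

Let $\mathcal E_c$ be the event that some answer in block $c$ is within $\epsilon$ of uniform. It has probability at most $0.1$ under each alternative for $c$, and hence at most $0.3$ under the null. By Markov's inequality, with null probability at least $0.3$ the run succeeds and fewer than $k/2$ of these events occur. Such a run contains at least $kT_0/2$ answers $\perp$. This proves (a).

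For (b), apply (a) with one city and accuracy $\epsilon/\sqrt n$, and let the other cities be fair coins. □

## 3. Structure Learning in Factored-state MDPs

Consider an MDP with states in $\{0,1\}^n$, $A$ actions, discount factor $\gamma$, and a known reward function with values in $[0,1]$. Given the state and action, the factors of the next state are independent. Each depends on at most $D$ factors of the current state. The parents and tables are unknown and may differ between actions.

The agent follows a single infinite trajectory. A timestep is a *mistake* if the agent's expected discounted return, given the history, is more than $\epsilon$ below the optimal value of the current state. The *sample complexity of exploration* is a bound on the number of mistakes that holds with probability at least $1-\delta$.

### 3.1. Audit-$R_{\max}$

For each action we run the learner of Theorem 1 with confidence parameter $\delta/A$. The cities are the factors. The meteorologists are the $k=\binom nD$ sets of $D$ factors, and the $r=2^D$ types are the assignments to such a set.

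These learners are plugged into KWIK-$R_{\max}$ (Li, 2009; Li et al., 2011). That algorithm plans in the predicted model, gives the largest possible value to every state–action pair answered $\perp$, and updates a learner whenever it visits such a pair. Lemma 4 holds for all inputs at once, so it also covers the planner's queries. We call the result Audit-$R_{\max}$. We assume exact planning and make no claim about its computational cost.

### 3.2. Analysis

We use the following theorem of Li (2009) and Li et al. (2011), stated for known rewards. Suppose the transition function has a KWIK learner, in total variation, with sample complexity $\zeta$. Then for an absolute constant $c_0>0$, KWIK-$R_{\max}$ has sample complexity of exploration
$$O\left(\frac{\zeta\big(c_0\epsilon(1-\gamma)^2,\,c_0\delta\big)+\ln(1/\delta)}{\epsilon(1-\gamma)^2}\,\ln\frac2{\epsilon(1-\gamma)}\right).$$

**Theorem 3** *Fix $D\ge2$, known to the learner, and let $0<\epsilon,\delta<1$.*

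*(a) The transition function is KWIK-learnable, in polynomial time per timestep, with sample complexity $\tilde O(An^{D+2/3}/\epsilon^2)$. If $\epsilon\le1/20$ and $\delta\le1/10$, every KWIK learner needs $\Omega(An^{D+1/2}/\epsilon^2)$.*

*(b) Audit-$R_{\max}$ has sample complexity of exploration*
$$\tilde O\left(\frac{A\,n^{D+2/3}}{\epsilon^3(1-\gamma)^6}\right).$$

**Proof:** Since $D\ge2$, we have $k+n^2=O(n^D)$. Theorem 1 gives the upper bound in (a), and the quoted theorem then gives (b).

For the lower bound, take one input for each action $a$ and each set $I$ of $D$ factors: the indicator vector of $I$, paired with $a$. Among these inputs, only that one has action $a$ and all factors of $I$ equal to 1. So the proof of Theorem 2(a) applies with $A\binom nD$ blocks. □

The bound in (b) is smaller than that of Met-$R_{\max}$ by a factor of $n^{7/3}$, up to logarithms. Its powers of $A$, $\epsilon$ and $1-\gamma$ are the same. The lower bound in (a) concerns KWIK learning only.

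The same argument applies to sensor selection in relocatable action models (Leffler et al., 2007), when an outcome consists of $n$ independent bits and each bit follows one of $k$ candidate classifiers. The next state is a known function of the state and the outcome. Applying that function cannot increase total variation distance, so Theorem 1 again supplies the transition learner.

## 4. Structure Learning without a Bound on the In-degree

Audit-$R_{\max}$ is told $D$. One might hope instead to raise a guess for $D$ gradually. The difficulty is that an agent with a finite mistake bound must almost stop exploring in a simple world, which it cannot distinguish from a slightly richer one. Arguments of this kind are known for general environments (Lattimore et al., 2013) and for bandits (Locatelli & Carpentier, 2018). Below, a long corridor also prevents a randomized agent from exploring for free.

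**Theorem 4** *Let $A=3$, $\epsilon=1/8$, $\delta=1/10$ and $\gamma=1-1/(10n)$. Consider an algorithm, possibly randomized, that is not told the in-degree. Suppose that for some constant $\kappa$ and all large $n$, its sample complexity of exploration is at most $n^\kappa$ on all DBNs of in-degree at most 2.*

*Fix $D>\max\{2,\kappa\}$. For all large $n$, there is a deterministic DBN of in-degree $D$ on which, with probability at least $1/2$, each of the algorithm's first $2^{\lceil n/4\rceil}$ timesteps is a mistake.*

**Proof:** The actions are *quit* and two *moves*, left and right. Let $\ell=\lceil n/4\rceil$, and choose an integer $h$ with $n/(16D)<2^h\le n/(8D)$. We use the following factors, padded to $n$ with constants.

- There are corridor bits $o_0,\dots,o_\ell$. A move sets $o_0$ to 0 and copies $o_{i-1}$ to $o_i$.
- There are $D$ binary trees of depth $h$. The root of tree $i$ is $o_{\ell-ih}$. On a move, a non-root node copies its parent if the move matches its side, and becomes 0 otherwise. As an exception, a leaf equal to 1 stays 1.
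- There are a key bit and a prize bit. Under every action, the prize bit becomes the OR of the two.

Quitting sets $o_0=1$ and clears all other corridor and tree bits. Initially only $o_0$ is set. Thus $\ell$ consecutive moves from the start of the corridor, which we call a *pass*, select one leaf in each tree.

The reward is 1 if the prize bit is set. Otherwise it is $1/2$ for quitting and 0 for moving.

In the MDP $\mathcal M_0$, the key bit is always 0, and the in-degree is 2. For a tuple $I$ of leaves, one from each tree, the MDP $\mathcal M_I$ sets the key bit to their AND. Its in-degree is $D$. The two MDPs behave identically until $I$ is selected.

In $\mathcal M_0$ a move loses $1/2$. So at a timestep that is not a mistake, the agent moves with probability at most $1/4$. Let $T'=2^\ell+100n$. The probability that some pass within $T'$ timesteps contains no mistake is at most $T'4^{-\ell}\le0.01$. Passes are disjoint, so with probability at least $0.89$ there are at most $n^\kappa$ of them.

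There are at least $(n/(16D))^D\ge100n^\kappa$ tuples. Hence some $I$ is selected within $T'$ timesteps with probability at most $0.12$. This probability is the same in $\mathcal M_I$.

In $\mathcal M_I$, the prize can be reached from any state within $n$ timesteps. Every optimal value is therefore at least $0.9/(1-\gamma)$. If $I$ has not been selected and is not selected in the next $100n$ timesteps, the return is at most $0.51/(1-\gamma)$. So whenever a timestep before selection is not a mistake, selection follows within $100n$ timesteps with conditional probability at least $1/2$.

Apply this at the first such timestep. It shows that such a timestep occurs among the first $2^\ell$ with probability at most $0.24$. With probability at least $1-0.24-0.12>1/2$, all of the first $2^\ell$ timesteps are mistakes. □

## 5. Conclusions

When many outcomes share a large set of candidate models, certifying their joint distribution is polynomially cheaper than certifying each outcome to its share of the error. This holds against fully adaptive inputs, and it can be done in polynomial time. For binary DBNs of known, fixed in-degree $D\ge2$, it brings the sample complexity of structure learning and of exploration down to order $n^{D+2/3}$. Without a bound on $D$ or some substitute for it, exploration cannot be polynomial at every fixed in-degree.

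We did not determine the exact KWIK exponent, which lies between $D+1/2$ and $D+2/3$. The loss in our upper bound comes from the cancellation bounded in Lemma 3. We do not know whether an environment can force any polynomial loss of this kind on every learner. We also do not know whether the $n^2$ term in Theorem 1 can be reduced enough to cover $D=1$.
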